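# Minimal Global Attitude Descriptions with Polynomial Kinematics: Isotropic Classification on SO(3) and Existence on SO(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Rodrigues parameters (MRP) are minimal, obey a polynomial kinematic equation and, through their shadow set, reach every attitude without a singularity or a chart index. This paper asks which other descriptions do the same. On $\mathrm{SO}(3)$, all isotropic (conjugation-equivariant) minimal descriptions with polynomial kinematics are determined. Except for the classical Rodrigues parameters, each is global with one shadow set. Up to scale, exactly $\binom{k-1}{\lfloor (k-1)/2\rfloor}$ of the global ones have degree $2k$. The MRP are the case $k=1$, the only one with a rational shadow map. For $n\ge4$, no isotropic description of $\mathrm{SO}(n)$ is global, and any global description on a ball or on the whole parameter space needs at least $\lfloor n/2\rfloor$ shadows at some attitude. Nevertheless, every $\mathrm{SO}(n)$ with $n\geq3$ has a global minimal description with a rational attitude map, polynomial kinematics, and at most $2(n-1)(n-2)+2$ parameter vectors per attitude. With hysteretic switching, a polynomial feedback then gives global exponential tracking, in ordinary time, for a fully actuated body.

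## I. Introduction

### A. Background and Motivation

No three parameters describe $\mathrm{SO}(3)$ globally, non-singularly and one-to-one [2]. The MRP give up only the last requirement. Every attitude other than the identity has two triplets, and one is exchanged for the other when its norm grows too large [3], [4]. Martins, Cardeira and Oliveira [1] formulated this exchange as a hybrid path-lifting algorithm and used it to carry stability results from the MRP space to the rotation group.

The lifted system in [1] is simple for three reasons. Its attitude state has no constraints. Its kinematic equation is polynomial, and is the same for both triplets. Finally, the attitude is a function of the triplet alone. It is natural to ask whether the MRP are the only description with these properties, and whether any such description exists for rotations of $\mathbb R^n$.

### B. Related Work

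Many three-parameter descriptions multiply the principal axis by a function of the principal angle. They include the symmetric stereographic parameters [4] and the higher-order Rodrigues parameters [5], and were unified by Bauchau and Trainelli [6]. The familiar members with polynomial kinematics are the classical Rodrigues parameters and the MRP. Outside this class, the $(w,z)$ parameters [7] have quadratic kinematics but miss a circle of attitudes.

For general $n$, Bar-Itzhack and Markley [8] sought a minimal-parameter form of the kinematics and used the Cayley parameters. These obey a Riccati equation but miss every rotation with eigenvalue $-1$. Extensions of the MRP to $\mathrm{SO}(n)$ by higher-order Cayley transforms appear in [5], [9]. One can also cover the group with several Cayley charts, as Goldstein [10] does for $n=3$. The attitude then depends on a discrete chart index as well as on the parameters.

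Three tools are borrowed from elsewhere. The enumeration uses the classical correspondence between Belyi functions and plane graphs [11]. The lower bound on shadows adapts the cup-length argument of Dranishnikov and Jauhari [12, Corollary 4.8]. The construction on $\mathrm{SO}(n)$ uses a trigonometric version of Purbhoo's result that the Wronskian of a maximal null space of polynomials is a square [13, Theorem 5].

### C. Contributions

1. The isotropic descriptions of $\mathrm{SO}(3)$ with polynomial kinematics are classified and counted in every degree. There are infinitely many, and an infinite subfamily is given in closed form.
2. Two features of the MRP, isotropy and a single shadow set, are each shown to be impossible for a global description when $n\ge4$.
3. For every $n\ge3$, a global minimal description of $\mathrm{SO}(n)$ is constructed with a rational attitude map, polynomial kinematics and no chart index.
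4. The switching logic of [1] is extended to these descriptions and combined with a standard proportional-derivative design.

Items 1 and 3 are the main results. To the author's knowledge, neither has appeared before.

### D. Organization

Section II fixes the definitions. Section III treats $\mathrm{SO}(3)$. Sections IV and V give the obstructions and the construction in higher dimension. Section VI contains the control application, and Section VII concludes. Proofs are in the appendices.

## II. Notation and Preliminaries

Let $n\geq 3$ and $d=n(n-1)/2$. The map $[\cdot]_\times$ arranges a vector of $\mathbb R^d$ as the independent entries of an $n\times n$ skew-symmetric matrix. For $n=3$ it is the cross-product matrix. The closed unit ball of $\mathbb R^d$ is $\mathbb B$. The attitude kinematics are

$$\dot R=R[\omega]_\times ,\qquad R\in\mathrm{SO}(n),\quad \omega\in\mathbb R^d. \tag{1}$$

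**Definition 1.** A *description* of $\mathrm{SO}(n)$ is a smooth local diffeomorphism $\mathcal R:U\to\mathrm{SO}(n)$ with $\mathcal R(0)=I$, where $U$ is $\mathbb R^d$ or an open ball centered at the origin. Its *kinematic matrix* $T$ is defined by

$$d\mathcal R_x\big(T(x)\omega\big)=\mathcal R(x)[\omega]_\times , \tag{2}$$

so that (1) becomes $\dot x=T(x)\omega$. The description is

- *polynomial* if the entries of $T$ are polynomials, the largest of their degrees being its *degree*;
- *global* if $\mathcal R$ is onto;
- *isotropic* if $\mathcal R(\tilde x)=Q\mathcal R(x)Q^\top$ whenever $[\tilde x]_\times=Q[x]_\times Q^\top$ with $Q\in\mathrm{SO}(n)$.

The *shadows* of $x$ are the other points of $\mathcal R^{-1}(\mathcal R(x))$. The *multiplicity* is the supremum of the cardinalities of the fibers. For a real $c\ne0$, the descriptions $\mathcal R(x)$ and $\mathcal R(cx)$ agree *up to scale*. $\square$

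If a smooth map satisfies (2) for some matrix $T(x)$, its differential is onto. It is then automatically a local diffeomorphism.

## III. Isotropic Polynomial Descriptions of SO(3)

Let $\mathcal P$ be the set of real even polynomials $P(r)$ such that $P(0)\neq0$ and

$$W:=\frac{P^2+r^2}{P-rP'}\quad\text{is a polynomial.} \tag{3}$$

For $P\in\mathcal P$, $x\in\mathbb R^3$ and $r=\|x\|$, define

$$\mathcal R_P(x)=I+\frac{2P[x]_\times+2[x]_\times^2}{P^2+r^2},\qquad
T_P(x)=\frac12\Big(P\,I+[x]_\times+\frac{W-P}{r^2}\,xx^\top\Big). \tag{4}$$

The choice $P=1$ gives the classical Rodrigues parameters, and $P=(1-r^2)/2$ gives the MRP.

**Theorem 1.** *The isotropic polynomial descriptions of $\mathrm{SO}(3)$ are exactly the maps $\mathcal R_P$ with $P\in\mathcal P$, and their restrictions to balls. The kinematic matrix of $\mathcal R_P$ is $T_P$. Constant $P$ give the classical Rodrigues parameters up to scale, which are not global. For $\deg P=2k\geq2$, the following hold.*

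1. *$\mathcal R_P$ is global and has degree $2k$. The identity has one parameter vector. Every other attitude has exactly two, and the one of smaller norm describes the shorter principal rotation.*
2. *Up to scale, the number of these descriptions is*
$$\binom{k-1}{\lfloor (k-1)/2\rfloor}=1,\,1,\,2,\,3,\,6,\,10,\,20,\dots\qquad(k=1,2,\dots).$$
3. *The map sending $x\neq0$ to its shadow is rational if and only if $k=1$, that is, for the MRP up to scale.*

*Proof.* See Appendix I. $\blacksquare$

The proof matches the descriptions of degree $2k$ with the mirror-symmetric rooted plane trees having $k-1$ edges. One description in each degree is given by

$$P_k(r)=c_k\sum_{j=0}^k\binom kj\frac{r^{2j}}{1-2j},\qquad c_k=4^{-k}\binom{2k}{k}. \tag{5}$$

For $k=2$, this is the unique quartic one up to scale:

$$\dot x=\frac12\left(\frac{3-6r^2-r^4}{8}\,I+[x]_\times+\frac{7+r^2}{6}\,xx^\top\right)\omega .$$

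Its principal angle satisfies $\cot(\theta/2)=(3-6r^2-r^4)/(8r)$. Half-turns lie on the sphere $r^2=2\sqrt3-3$, which plays the role of the unit sphere in [1].

## IV. Obstructions in Higher Dimension

The next result does not assume polynomial kinematics.

**Theorem 2.**

1. *For $n\ge4$, no isotropic description of $\mathrm{SO}(n)$ is global.*
2. *Every global description of $\mathrm{SO}(n)$ has multiplicity at least $\lfloor n/2\rfloor+1$.*

*Proof.* See Appendix II. $\blacksquare$

The first statement applies to the matrix exponential and to Cayley transforms of every order. The second is attained by the MRP when $n=3$, and shows that one shadow set never suffices when $n\ge4$.

## V. A Global Polynomial Description of SO(n)

The construction takes a coordinate hyperplane of a Cayley-type chart and sweeps it through the group. One parameter records the position of the hyperplane, and the other $d-1$ locate the attitude on it. The kinematics will be polynomial because the hyperplane has constant normal velocity in the moving chart. The description will be global because the sweep contains a fast rotation.

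Put

$$m=n-1\geq2,\qquad s=\frac{m(m-1)}2,\qquad N=3s+2 .$$

Define the frequencies $\lambda_j=j$ for $|j|<m$ and $\lambda_{\pm m}=\pm N$. The polynomial $L(z)=\prod_{j=-m}^m(z-i\lambda_j)$ is real and odd. Let $V=\mathbb R[z]/(L)$, represented by polynomials of degree at most $2m$. Let $\langle p,q\rangle$ be $(-1)^m$ times the coefficient of $z^{2m}$ in the remainder of $p(z)q(-z)$ modulo $L$. Since $L$ is odd, this form is well defined and symmetric. It satisfies

$$\langle z^k,z^l\rangle=0\ \text{ if } k+l<2m,\qquad \langle z^k,z^l\rangle=(-1)^{m+l}\ \text{ if } k+l=2m. \tag{6}$$

Hence it is nondegenerate, with signature $(m+1,m)$. A subspace is called *null* if the form vanishes on it. The form is extended bilinearly to the complexification $V_{\mathbb C}$.

Multiplication by $z$ is a skew operator $D$ on $V$, with simple eigenvalues $i\lambda_j$. Define

$$F_k(\phi)=e^{\phi D}\,\mathrm{span}\{1,z,\dots,z^{k-1}\}.$$

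By (6), $F_k(\phi)^\perp=F_{2m+1-k}(\phi)$, and $F_m(\phi)$ is null. The derivative of a curve lying in $F_k(\phi)$ lies in $F_{k+1}(\phi)$.

Fix an isometry of $V$ with $\mathbb R^n\oplus\mathbb R^m$, the form being positive on the first summand and negative on the second. To $R\in\mathrm{SO}(n)$ associate

$$\Lambda(R)=\Big\{\Big(R^\top\tbinom v0,\;v\Big):v\in\mathbb R^m\Big\}.$$

Every null $m$-plane is the graph of an $n\times m$ matrix with orthonormal columns. These columns are the first $m$ rows of a unique $R$, whose last row consists of their cofactors. Thus $R\mapsto\Lambda(R)$ is a diffeomorphism onto the manifold of null $m$-planes. Equation (1) says that $\Lambda(R)$ is transported by the skew operator $A_\omega=(-[\omega]_\times)\oplus0$.

From now on, $u=\tan(\phi/2)$.

**Lemma 1.** *There are $V$-valued real polynomials $a_1,\dots,a_m,c,b_1,\dots,b_m$ in $u$ with the following properties.*

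1. *$\langle a_j,b_j\rangle=\langle c,c\rangle=1$, and all other products among them vanish.*
2. *$F_{m-1}(\phi)=\mathrm{span}\{b_2,\dots,b_m\}$ and $F_m(\phi)=\mathrm{span}\{a_1,b_2,\dots,b_m\}$.*
3. *For some constant $\gamma\ne0$, the vectors $a_1'-\gamma c,\ b_2',\dots,b_m'$ lie in $F_m(\phi)$. Primes denote $d/du$.*

*Proof.* See Appendix III. $\blacksquare$

For $y\in\mathbb R^m$ and a skew-symmetric $X\in\mathbb R^{m\times m}$, let $\Lambda_u(y,X)$ be the span of

$$v_j=a_j+y_jc+\sum_{l=1}^m\big(X_{lj}-\tfrac12y_ly_j\big)b_l,\qquad j=1,\dots,m. \tag{7}$$

A null vector in $\mathrm{span}\{c,b_1,\dots,b_m\}$ has no $c$ component. It follows that, for fixed $u$, (7) parameterizes bijectively the null $m$-planes that meet $\mathrm{span}\{b_1,\dots,b_m\}$ only at zero.

Now impose $y_1=0$ and treat $u$ as a parameter. The vector $x=(u,y_2,\dots,y_m,X)$ has $m(m+1)/2=d$ entries. Define $\mathcal R_n:\mathbb R^d\to\mathrm{SO}(n)$ by

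$$\Lambda(\mathcal R_n(x))=\Lambda_u(y,X),\qquad y_1=0. \tag{8}$$

**Lemma 2.** *The map $\mathcal R_n$ is rational, has no real poles, and satisfies (2) with a polynomial matrix $T$.*

*Proof.* See Appendix IV. $\blacksquare$

To find the parameters of a given $R$, set $h_v(\phi)=\langle v,e^{\phi D}1\rangle$. Let $w_R(\phi)$ be the Wronskian of the functions $h_v$, with $v$ running through a basis of $\Lambda(R)$. It is defined up to a nonzero constant factor.

**Lemma 3.** *Every real zero of $w_R$ has finite even order. If $\mathcal R_n(x)=R$, then $w_R$ vanishes at $\phi=2\arctan u$. Conversely, each zero $\phi\in(-\pi,\pi)$ of order exactly two gives an $x$ with $u=\tan(\phi/2)$ and $\mathcal R_n(x)=R$.*

*Proof.* See Appendix V. $\blacksquare$

**Lemma 4.** *For every $R\in\mathrm{SO}(n)$, the function $w_R$ is a trigonometric polynomial of degree at most $N+s$. In each period it has at least two zeros of order exactly two.*

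*Proof.* See Appendix VI. $\blacksquare$

**Theorem 3.** *For every $n\ge3$, the map $x\mapsto\mathcal R_n(0)^\top\mathcal R_n(x)$ is a global polynomial description of $\mathrm{SO}(n)$. It is rational, is defined on all of $\mathbb R^d$, and has multiplicity at most $2(n-1)(n-2)+2$.*

*Proof.* Left multiplication by a constant rotation preserves (2), so Lemma 2 gives a rational polynomial description. One of the two zeros in Lemma 4 differs from $\pi$ modulo $2\pi$. By Lemma 3, every $R$ is therefore attained.

A point of a fiber is determined by its coordinate $u$, which corresponds to a zero of $w_R$. Counted with order, there are at most $2(N+s)$ zeros per period, and each has order at least two. Each fiber thus has at most $N+s=2(n-1)(n-2)+2$ points. $\blacksquare$

## VI. Application to Global Exponential Attitude Tracking

### A. Problem Statement

Consider a fully actuated body. Once the gyroscopic and reference terms are cancelled by feedforward, as in [1, Section VI], the tracking errors obey

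$$\dot R=R[\omega]_\times,\qquad J\dot\omega=\tau,$$

with $J$ symmetric positive definite. The goal is exponential convergence to $(I,0)$ from every initial error.

### B. Control Design and Stability

Let $\mathcal R$ be any global polynomial description on $\mathbb R^d$. Since $\mathcal R$ is open and $\mathrm{SO}(n)$ is compact, $\mathcal R(\rho\mathbb B)=\mathrm{SO}(n)$ for some $\rho>0$. Fix $\delta,k_x,k_\omega>0$. The usual Jacobian-transpose feedback gives the hybrid system

$$
\begin{aligned}
&\dot x=T(x)\omega,\quad J\dot\omega=-k_xT(x)^\top x-k_\omega\omega, && \|x\|\le\rho+\delta,\\
&x^+\in\{\tilde x\in\rho\mathbb B:\mathcal R(\tilde x)=\mathcal R(x)\},\quad\omega^+=\omega, && \|x\|=\rho+\delta .
\end{aligned}\tag{9}
$$

The attitude $R=\mathcal R(x)$ is unchanged by jumps and satisfies (1). For the MRP with $\rho=1$, the jump is the shadow switch of [1].

**Theorem 4.** *System (9) satisfies the hybrid basic conditions [14, Assumption 6.5]. Every maximal solution has finitely many jumps and exists for all $t\ge0$. There are $\kappa,\lambda>0$, independent of the solution, such that*

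$$\|(x,\omega)(t,j)\|\le\kappa e^{-\lambda t}\|(x,\omega)(0,0)\|.$$

*If $x(0,0)$ is a parameter vector of least norm for $R(0)$, then also*

$$\|R(t)-I\|+\|\omega(t)\|\le\kappa e^{-\lambda t}\big(\|R(0)-I\|+\|\omega(0)\|\big).$$

*Proof.* See Appendix VII. $\blacksquare$

## VII. Conclusion

The MRP are the first member of an infinite family of isotropic global descriptions of $\mathrm{SO}(3)$ with polynomial kinematics. Their rational shadow map singles them out within that family. For $n\geq4$, isotropy and a single shadow set must be given up, but minimality, rationality, polynomial kinematics and global non-singularity can all be kept.

Three questions remain open here. The non-isotropic polynomial descriptions of $\mathrm{SO}(3)$ are not classified. The least degree of a global polynomial description for $n\ge4$ is not determined. The least multiplicity is only shown to lie between $\lfloor n/2\rfloor+1$ and $2(n-1)(n-2)+2$ for those $n$. The numerical conditioning of (8) has not been studied.

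## Appendix I. Proof of Theorem 1

*Reduction to (3).* Let $\mathcal R$ be isotropic and let $e$ be a unit vector. The matrix $\mathcal R(re)$ commutes with all rotations about $e$, so it is a rotation about $e$. Thus

$$\mathcal R(re)=\exp(\theta(r)[e]_\times),$$

with $\theta$ smooth and $\theta(0)=0$. By isotropy, $\theta$ is odd and independent of $e$. Since $\mathcal R$ is a local diffeomorphism, $\theta'$ does not vanish. Replacing $x$ by $-x$ if necessary, assume $\theta'>0$.

The axis-angle kinematics are

$$\dot\theta=e^\top\omega,\qquad 2\dot e=e\times\omega+\cot(\theta/2)(I-ee^\top)\omega .$$

Wherever $\sin(\theta/2)\ne0$, they give

$$2T(re)=r\cot\frac\theta2\,(I-ee^\top)+r[e]_\times+\frac2{\theta'}\,ee^\top . \tag{10}$$

Suppose that $T$ is polynomial. Take $e=(1,0,0)$ and read the diagonal of (10). Near zero, $P=r\cot(\theta/2)$ and $W=2/\theta'$ are then even polynomials, with $P(0)=W(0)>0$. Differentiating $\cot(\theta/2)=P/r$ gives $W(P-rP')=P^2+r^2$. Hence $P\in\mathcal P$ and $T=T_P$.

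Conversely, let $P\in\mathcal P$. Rescaling $x$ by $c$ replaces $P$ by $P(cr)/c$, so each scale class has exactly one member with $P(0)=1/2$. Assume this normalization. Since $P+ir$ has no real zero, $\theta=2\arg(P+ir)$ is smooth on $\mathbb R$, with $\theta(0)=0$. It satisfies

$$\theta'=\frac{2(P-rP')}{P^2+r^2}=\frac2W,\qquad \sin\frac\theta2=\frac r{\sqrt{P^2+r^2}} .$$

Rodrigues' formula gives $\mathcal R_P(re)=\exp(\theta[e]_\times)$. By (10), identity (2) holds with $T_P$ for $x\ne0$, and then at $x=0$ by continuity. The matrix $T_P$ is polynomial because $W-P$ is even and vanishes at zero. Finally, an isotropic description with kinematic matrix $T_P$ has $\theta'=2/W$ throughout its domain, so it is a restriction of $\mathcal R_P$.

If $P$ is constant, then $|\theta|<\pi$ and half-turns are missed. Assume from now on that $\deg P=2k\ge2$, and put $f=P/r$.

*Statement 1.* The polynomial $W$ has degree $2k$, so $T_P$ has degree $2k$. By (3), $P-rP'$ has no real zero and is therefore positive. Hence $f'=-(P-rP')/r^2<0$ on $(0,\infty)$. Since $f(0^+)=+\infty$ and $|f|\to\infty$ at infinity, $f$ decreases from $+\infty$ to $-\infty$.

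It follows that $\theta$ is an increasing bijection from $(0,\infty)$ to $(0,2\pi)$. A rotation other than $I$ has exactly two axis-angle pairs with angle in that interval, namely $(e,\theta)$ and $(-e,2\pi-\theta)$. The identity has none. This proves statement 1.

*Statement 2.* One has

$$P-rP'=-r^2f',\qquad P^2+r^2=r^2(f^2+1),$$

and neither polynomial vanishes at zero. If $f'$ has a zero of order $j$ at a point where $f=\pm i$, then $f^2+1$ vanishes there to order $j+1$. Therefore (3) is equivalent to the condition

$$f=\pm i\ \text{ at every critical point of } f \text{ in }\mathbb C\setminus\{0\}. \tag{11}$$

Let $\mathcal F_k$ be the set of functions $f=A(r)/r$ that satisfy (11), where $A$ is a complex polynomial of degree $2k$ with $A(0)=1/2$. The task is to count the odd real members of $\mathcal F_k$.

The following form of the Belyi correspondence is used [11, Chapters 1 and 2]. Let $f$ be a rational function of degree $\ell$ with no critical value outside $\{i,-i,\infty\}$. Then $f^{-1}([-i,i])$ is a connected graph with $\ell$ edges on the oriented sphere, with black vertices $f^{-1}(i)$ and white vertices $f^{-1}(-i)$. Each face contains one pole, whose order is half the length of the boundary of the face. Every connected bicolored graph on the sphere arises in this way. Orientation- and color-preserving isomorphisms of the embedded graphs correspond to Möbius changes of variable relating the functions.

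A member of $\mathcal F_k$ has a simple pole at $0$ and a pole of order $2k-1$ at $\infty$. The Möbius maps fixing these two points are the dilations, and prescribing the residue $1/2$ removes that freedom. So $\mathcal F_k$ is in bijection with the bicolored graphs having $2k$ edges and two labeled faces, the first of boundary length two.

Such a graph has exactly one cycle, formed by two edges that join a black vertex to a white vertex. All other edges lie in the second face and form a plane tree rooted at each of these two vertices. Hence $\mathcal F_k$ is in bijection with the ordered pairs $(\tau_b,\tau_w)$ of rooted plane trees having $2k-2$ edges in total.

Two involutions act on $\mathcal F_k$.

- The map $f\mapsto-f(-r)$ preserves orientation and exchanges the colors. It sends $(\tau_b,\tau_w)$ to $(\tau_w,\tau_b)$.
- The map $f\mapsto\overline{f(\bar r)}$ reverses orientation and exchanges the colors. It sends $(\tau_b,\tau_w)$ to $(\tau_w^*,\tau_b^*)$, where $*$ denotes the mirror image.

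Thus $f$ is odd and real exactly when $\tau_b=\tau_w=\tau_b^*$. It remains to count the mirror-symmetric rooted plane trees with $k-1$ edges.

The contour walk identifies rooted plane trees with Dyck paths, and mirroring reverses the path. A symmetric path is determined by its first half, which is an arbitrary nonnegative walk of $k-1$ steps $\pm1$ from zero. By the reflection principle, there are $\binom{k-1}{\lfloor (k-1)/2\rfloor}$ such walks.

*Statement 3.* The shadow of $re$ is $-\sigma(r)e$, where

$$f(\sigma(r))=-f(r),\qquad \sigma(\sigma(r))=r,\qquad \sigma(0^+)=\infty .$$

If the shadow map is rational, so is $\sigma$. A rational involution is a Möbius map. The identity $f\circ\sigma=-f$ then forces the poles of $f$ at $0$ and $\infty$ to have equal order, so $k=1$. For $k=1$ the only class is that of the MRP, whose shadow map is $-x/\|x\|^2$.

*Formula (5).* Here $P_k-rP_k'=c_k(1+r^2)^k$, so the critical points in (11) are $\pm i$. The partial-fraction identity

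$$\sum_{j=0}^k\binom kj\frac{(-1)^j}{\xi+j}=\frac{k!}{\xi(\xi+1)\cdots(\xi+k)}$$

at $\xi=-1/2$ gives $P_k(\pm i)=1$. Hence (11) holds. $\blacksquare$

## Appendix II. Proof of Theorem 2

*Statement 1.* Let $\nu=2\lfloor n/2\rfloor\ge4$ and $E=\mathrm{diag}(-I_\nu,I_{n-\nu})$. For an isotropic description, the fiber $\mathcal R^{-1}(E)$ is discrete and invariant under conjugation by the connected group $\mathrm{SO}(\nu)$. Every $x$ in it is therefore fixed by this group.

The leading $\nu\times\nu$ block of $[x]_\times$ commutes with $\mathrm{SO}(\nu)$, so it is scalar, and being skew it is zero. When $n$ is odd, the remaining column is a fixed vector of $\mathrm{SO}(\nu)$ and also vanishes. Thus $x=0$. Since $\mathcal R(0)=I\ne E$, the fiber is empty.

*Statement 2.* Suppose that a global description has finite multiplicity $k$. By compactness of $\mathrm{SO}(n)$, there is a continuous, compactly supported $\mu:U\to[0,\infty)$ that is positive somewhere on every fiber. List its values on $\mathcal R^{-1}(R)$ as $\mu_1(R)\ge\mu_2(R)\ge\cdots$, padded with zeros.

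Near any $R_0$, consider the local inverses of $\mathcal R$ through the points of the fiber of $R_0$. Because the support of $\mu$ is compact, these inverses account for all points of nearby fibers at which $\mu>0$. So each $\mu_j$ is continuous. Since $\mu_1>0=\mu_{k+1}$, the open sets

$$O_j=\{\mu_j>\mu_{j+1}\},\qquad j=1,\dots,k,$$

cover $\mathrm{SO}(n)$. Over $O_j$, the $j$ points of largest weight are locally given by $j$ smooth inverses of $\mathcal R$, unique up to order.

Let $\alpha$ be a closed form of positive degree on $\mathrm{SO}(n)$. As $U$ is contractible, $\mathcal R^*\alpha=d\beta$ for some $\beta$. The average of the pullbacks of $\beta$ by the $j$ inverses is a well-defined primitive of $\alpha$ on $O_j$.

Every real cohomology class of positive degree thus vanishes on each member of a cover by $k$ open sets. By the relative cup product, any product of $k$ such classes is zero. By Hopf's theorem [15], $H^*(\mathrm{SO}(n);\mathbb R)$ is an exterior algebra on $\lfloor n/2\rfloor$ generators, and their product is nonzero. Therefore $k>\lfloor n/2\rfloor$. $\blacksquare$

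## Appendix III. Proof of Lemma 1

*The frame.* The entries of $e^{\phi D}$ are real rational functions of $u$, with poles only at $u=\pm i$. Let $M_k$ be the module of $V$-valued real polynomials in $u$ that lie in $F_k(\phi)$ for every real $u$. It has rank $k$, and $V[u]/M_k$ is torsion-free. Since $\mathbb R[u]$ is a principal ideal domain, $M_{m-1}\subset M_m\subset V[u]$ is a chain of free direct summands.

Choose a basis $b_2,\dots,b_m$ of $M_{m-1}$, and complete it by $a_1$ to a basis of $M_m$. Write $(\beta_1,\dots,\beta_m)=(a_1,b_2,\dots,b_m)$.

The form is unimodular on $V[u]$, so there are polynomial vectors $\eta_j$ with $\langle\beta_l,\eta_j\rangle=\delta_{lj}$. Replace $\eta_j$ by

$$\eta_j-\tfrac12\sum_l\langle\eta_l,\eta_j\rangle\beta_l .$$

This preserves those relations and makes all products $\langle\eta_l,\eta_j\rangle$ vanish. Set $(b_1,a_2,\dots,a_m)=(\eta_1,\dots,\eta_m)$.

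The span of these $2m$ vectors is unimodular, so it splits off orthogonally. Its complement is generated by one vector $c$, and $\langle c,c\rangle$ is a unit of $\mathbb R[u]$. This constant is positive by the signature, and can be scaled to $1$. Properties 1 and 2 follow.

Differentiation gives $b_j'\in F_m$ for $j\ge2$, and $a_1'\in F_{m+1}=F_m\oplus\mathbb Rc$. So property 3 holds with the real polynomial $\gamma(u)=\langle a_1',c\rangle$ in place of a constant.

*The polynomial $\gamma$ has no complex zero.* The frame has a constant nonsingular Gram matrix, so it is a basis of $V_{\mathbb C}$ for every complex $u$. Hence

$$H(u)=\mathrm{span}\{a_1,b_2,\dots,b_m\}$$

is a holomorphic curve in the complex Grassmannian. The derivative relations just obtained are polynomial identities. They show that this curve has zero derivative exactly at the zeros of $\gamma$.

For $u\ne\pm i$, the angle $\phi$ is a local holomorphic coordinate and $H=F_m(\phi)$. The derivative of $e^{\phi D}z^{m-1}$ is $e^{\phi D}z^m\notin F_m(\phi)$. So $\gamma(u)\neq0$.

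Near $u=i$, use the coordinate $\zeta=e^{i\phi}=(1+iu)/(1-iu)$, which vanishes at $u=i$. On $V_{\mathbb C}$, use the coordinates $p_j=p(i\lambda_j)$. The operator $e^{\phi D}$ multiplies $p_j$ by $\zeta^{\lambda_j}$. Let $\ell_j$, for $j<0$, be the Lagrange polynomials of the $m$ nodes $i\lambda_j$ with $j<0$. Then $H$ is the graph

$$p_l=\sum_{j<0}\ell_j(i\lambda_l)\,\zeta^{\lambda_l-\lambda_j}\,p_j,\qquad l=0,\dots,m .$$

This holds for $\zeta\ne0$, and for $\zeta=0$ by continuity.

Since $m\ge2$, one has $\lambda_{-1}=-1$. The coefficient with $(l,j)=(0,-1)$ is therefore $\ell_{-1}(0)\zeta$. It has nonzero derivative, because $0$ is not one of the nodes. Thus $\gamma(i)\ne0$, and $\gamma(-i)\ne0$ by conjugation.

A polynomial without complex zeros is a nonzero constant. $\blacksquare$

## Appendix IV. Proof of Lemma 2

Write the vectors (7) as the columns of a polynomial matrix, with blocks $Y_+\in\mathbb R^{n\times m}$ and $Y_-\in\mathbb R^{m\times m}$. A real null plane projects isomorphically onto $\mathbb R^m$, so $\det Y_-$ has no real zero. The first $m$ rows of $\mathcal R_n$ are the columns of $Y_+Y_-^{-1}$, and the last row consists of their cofactors. Hence $\mathcal R_n$ is rational without real poles.

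Let $g(u)$ be the matrix with columns $a_1,\dots,a_m,c,b_1,\dots,b_m$. Its Gram matrix is constant. Consequently $g^{-1}$ is polynomial, and both $g^{-1}g'$ and $g^{-1}A_\omega g$ are skew with respect to that Gram matrix. The plane $\Lambda_u(y,X)$ is the column span of

$$g\begin{pmatrix}I\\Z\end{pmatrix},\qquad Z=\begin{pmatrix}y^\top\\X-\tfrac12yy^\top\end{pmatrix}.$$

A matrix $A$, partitioned accordingly, induces on $Z$ the velocity

$$A^\#=A_{21}+A_{22}Z-Z(A_{11}+A_{12}Z).$$

For skew $A$, this velocity is tangent to the null planes. Its first row is then $\dot y^\top$, and the skew part of its remaining block is $\dot X$. The plane $\Lambda_u(y,X)$ is transported by $A_\omega$ if and only if

$$\dot Z=(g^{-1}A_\omega g)^\#-\dot u\,(g^{-1}g')^\# . \tag{12}$$

Let $y_1=0$. The first column of $g^{-1}g'\binom IZ$ consists of the frame coordinates of

$$a_1'+\sum_{l\ge2}X_{l1}b_l' .$$

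By Lemma 1, the $c$ coordinate of this vector is $\gamma$, and its $a_2,\dots,a_m$ coordinates vanish. So the $(1,1)$ entry of $(g^{-1}g')^\#$ is $\gamma$ minus a multiple of $y_1$, which is $\gamma$.

Equation (12) is therefore compatible with $\dot y_1=0$ precisely when

$$\dot u=\gamma^{-1}\big[(g^{-1}A_\omega g)^\#\big]_{11}.$$

Since $\gamma$ is constant, this expression is polynomial in $x$ and linear in $\omega$. By (12), the same holds for $\dot y$ and $\dot X$. These formulas define a polynomial $T$ satisfying (2). $\blacksquare$

## Appendix V. Proof of Lemma 3

Fix a real $\phi$ and write $\Lambda=\Lambda(R)$. One has $h_v^{(l)}(\phi)=\langle v,e^{\phi D}z^l\rangle$. By (6), $h_v$ vanishes at $\phi$ to order exactly $o$ if and only if $v=e^{\phi D}p$ with $\deg p=2m-o$.

The nonzero vectors of $\Lambda$ realize $m$ distinct orders $o_1<\dots<o_m$ in $\{0,\dots,2m\}$. In a basis with these orders, the leading coefficient of the Wronskian is a nonzero multiple of a Vandermonde determinant. Hence

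$$\operatorname{ord}_\phi w_R=\sum_{j=1}^m\big(o_j-(j-1)\big).$$

By (6), two vectors whose orders sum to $2m$ have a nonzero product. Since $\Lambda$ is null, the order $m$ does not occur, and exactly one order occurs from each pair $\{l,2m-l\}$ with $0\le l<m$. Thus $\operatorname{ord}_\phi w_R$ is the sum of $2(m-l)$ over those $l<m$ that do not occur. It is even, and it equals two exactly when the orders are

$$0,\,1,\,\dots,\,m-2,\,m+1. \tag{13}$$

If $\mathcal R_n(x)=R$, then $v_1\in F_m(\phi)$ for $\phi=2\arctan u$, by (7) and Lemma 1. This vector has order at least $m+1$, so $w_R(\phi)=0$.

Conversely, assume (13) at some $\phi\in(-\pi,\pi)$. The space $\Lambda\cap F_{m-1}^\perp$ consists of the vectors of order at least $m-1$. It is a line, spanned by some $v\in F_m\setminus F_{m-1}$.

All the $b_j$ lie in $F_{m-1}^\perp$, whereas $v$ has a nonzero $a_1$ coordinate. So $\Lambda$ meets $\mathrm{span}\{b_1,\dots,b_m\}$ only at zero, and $\Lambda=\Lambda_u(y,X)$ for some $(y,X)$. Comparing $a$ coordinates shows that $v$ is a multiple of $v_1$. Its $c$ coordinate vanishes, so $y_1=0$. $\blacksquare$

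## Appendix VI. Proof of Lemma 4

The map $v\mapsto h_v$ is an isomorphism from $V_{\mathbb C}$ onto the span of the functions $e^{i\lambda_j\phi}$, and it sends eigenvectors of $D$ to multiples of these functions. Identify the two spaces. Since $D$ is skew and the form is nondegenerate, two of the exponentials have a nonzero product $\langle\cdot,\cdot\rangle$ exactly when their frequencies sum to zero.

A Wronskian of exponentials is zero if a frequency is repeated. Otherwise it is an exponential whose frequency is the sum of theirs. A sum of distinct frequencies from $\{-(m-1),\dots,m-1\}$ has absolute value at most $s$. By multilinearity,

$$w_R=w_+e^{iN\phi}+w_0+\overline{w_+}\,e^{-iN\phi}, \tag{14}$$

where $w_+$ and $w_0$ are trigonometric polynomials of degree at most $s$, and $w_0$ is real. This proves the degree bound.

*Step 1: $w_+$ is not identically zero.* The frequencies other than $\pm N$ span a nondegenerate space of dimension $2m-1$, which contains no null $m$-plane. Since $\Lambda=\Lambda(R)$ is real, the coefficient of $e^{iN\phi}$ is therefore a nonzero functional on $\Lambda_{\mathbb C}$.

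Choose a basis $h_1,\dots,h_m$ of $\Lambda_{\mathbb C}$ on which this functional takes the values $1,0,\dots,0$. Let $h_j^0$ be $h_j$ with the frequencies $\pm N$ deleted. Up to a nonzero factor, $w_+e^{iN\phi}$ is the Wronskian of

$$e^{iN\phi},\ h_2^0,\ \dots,\ h_m^0 .$$

If these functions were linearly dependent, $\Lambda_{\mathbb C}$ would contain $e^{-iN\phi}$. It would then contain the conjugate $e^{iN\phi}$ as well, contradicting nullity. Linearly independent analytic functions have a Wronskian that is not identically zero, which proves the claim.

*Step 2: $w_0^2=4|w_+|^2$.* For complex $\psi$, let $K_\psi$ multiply $e^{\pm iN\phi}$ by $e^{\pm i\psi}$ and fix the other exponentials. This is a one-parameter group of isometries of $V_{\mathbb C}$. Fix a real $\phi$. The Wronskian of $K_\psi\Lambda_{\mathbb C}$ at $\phi$ is

$$\mathcal W(\psi)=w_+\eta+w_0+\overline{w_+}\,\eta^{-1},\qquad\eta=e^{i(N\phi+\psi)} .$$

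It is also the determinant of the pairing between $K_\psi\Lambda_{\mathbb C}$ and the complexified $F_m(\phi)$.

Suppose that $\mathcal W(\psi_0)=0$. Then $K_{\psi_0}\Lambda_{\mathbb C}$ contains a nonzero $v\in F_m^\perp=F_{m+1}$. This vector is null, and the form is nondegenerate on the line $F_{m+1}/F_m$. Hence $v\in F_m$.

Choose bases of $K_{\psi_0}\Lambda_{\mathbb C}$ and of $F_m$ that both begin with $v$, and transport the first by $K_{\psi-\psi_0}$. Both spaces are null, so the first row and the first column of the pairing matrix are $O(\psi-\psi_0)$. Their common entry $\langle K_{\psi-\psi_0}v,v\rangle$ is $O((\psi-\psi_0)^2)$, because the generator of $K_\psi$ is skew. So the determinant is $O((\psi-\psi_0)^2)$, and $\mathcal W$ has no simple zero.

Wherever $w_+(\phi)\ne0$, the quadratic $w_+\eta^2+w_0\eta+\overline{w_+}$ has nonzero roots, and these must coincide. Its discriminant vanishes there. By Step 1 and continuity, it vanishes for every real $\phi$.

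*Step 3: there are at least $N-s$ distinct zeros per period.* Regard $\zeta^sw_+$ and $\zeta^sw_0$ as polynomials in $\zeta=e^{i\phi}$. Both are nonzero. By Step 2, the rational function

$$B(\zeta)=-2\zeta^N\,\frac{\zeta^sw_+}{\zeta^sw_0}$$

has modulus one on the unit circle, once common factors are cancelled.

Let $s_0\le s$ be the exact degree of $w_0$. The polynomial $\zeta^sw_0$ has a zero of order $s-s_0$ at the origin. Its other $2s_0$ zeros are symmetric under reflection in the unit circle, because $w_0$ is real. So it has at most $s$ zeros in the open disk.

By the argument principle, $B$ winds at least $N-s$ times around the circle. It therefore equals $1$ at $N-s$ or more distinct points of the circle. At each of them $2w_+e^{iN\phi}=-w_0$, and (14) gives $w_R=0$.

*Step 4: counting orders.* Let $n_2$ be the number of zeros of order exactly two in a period. By Lemma 3, all other zeros have order at least four. The degree bound and Step 3 give

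$$4(N-s)-2n_2\le2(N+s).$$

Therefore $n_2\ge N-3s=2$. $\blacksquare$

## Appendix VII. Proof of Theorem 4

The flow and jump sets are closed, and the flow map is continuous. The jump map is nonempty, locally bounded and has a closed graph. These are the hybrid basic conditions.

Put

$$E=\omega^\top J\omega,\qquad V_0=\tfrac12k_x\|x\|^2+\tfrac12E .$$

During flows, $\dot V_0=-k_\omega\|\omega\|^2$. Each jump lowers $V_0$ by at least $\Delta=k_x\delta(2\rho+\delta)/2$. Solutions are thus bounded and jump finitely often. Every state is either interior to the flow set or can jump, so maximal solutions exist for all $t\ge0$.

Let $\xi=T(x)^\top x$. On the compact ball $(\rho+\delta)\mathbb B$, the matrix $T$ is invertible. Hence $\|\xi\|$ is comparable to $\|x\|$, and $\|\dot\xi\|\le C\|\omega\|$ during flows. Here and below, $C$ denotes constants independent of the solution.

Since $\xi$ is bounded, there are $M,\lambda_1>0$ such that $\dot E\le-\lambda_1E$ whenever $E\ge M$. So the compact set $\mathcal S=\{E\le M\}$ is forward invariant. Where $E\ge M$, one has $E/2\le V_0\le CE$. Until $\mathcal S$ is reached, it follows that

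$$V_0(t)\le Ce^{-\lambda_1t}V_0(0). \tag{15}$$

On $\mathcal S$, use $V_1=V_0+\varepsilon\,\xi^\top J\omega$. During flows,

$$\dot V_1\le-(k_\omega-\varepsilon C)\|\omega\|^2-\varepsilon k_x\|\xi\|^2+\varepsilon k_\omega\|\xi\|\|\omega\| .$$

At a jump in $\mathcal S$, the cross term changes by at most $\varepsilon C$. For small enough $\varepsilon>0$, three things therefore hold on $\mathcal S$:

- $V_0/2\le V_1\le2V_0$;
- $\dot V_1\le-\lambda_2V_1$ during flows, for some $\lambda_2>0$;
- $V_1$ does not increase at jumps, because $\varepsilon C\le\Delta$.

After the entry time $t_1$ into $\mathcal S$, this gives $V_0(t)\le4e^{-\lambda_2(t-t_1)}V_0(t_1)$. Together with (15), it proves the first estimate with $\lambda=\tfrac12\min\{\lambda_1,\lambda_2\}$.

Finally, $\|\mathcal R(x)-I\|\le C\|x\|$ on $(\rho+\delta)\mathbb B$. A least-norm parameter vector of $R$ satisfies $\|x\|\le C\|R-I\|$. Near $I$ this follows from the local inverse of $\mathcal R$ at the origin, and elsewhere from $\|x\|\le\rho$. Enlarging $\kappa$ gives the second estimate. $\blacksquare$
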